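\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip}

\begin{document}

\title[When High Rollers Hurt the House]{When High Rollers Hurt the House: The Exact Worst-Case Impact of Entry in Parimutuel Wagering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the arrival of a large-scale bettor reduce the revenue of a parimutuel house, and by how much? We answer this question in the large generalized game of Bayraktar and Munk, allowing any number of outcomes and of atomic (large-scale) players. All players are risk-neutral, have budgets and fixed beliefs, and wager simultaneously. Let $\sigma$ be the largest share of a pool held, before entry, by an atomic player who backs at least two outcomes. If $\sigma\le 1/2$, entry never lowers revenue. If $\sigma>1/2$, entry destroys at most the fraction $(2\sigma-1)^2$ of it. For every house take, there are games in which one entrant with a negligible budget comes arbitrarily close to this bound. The same constant governs the choice of whom to ban. If no admission list produces such a share above $\sigma>1/2$, then admitting everyone earns at least $4\sigma(1-\sigma)$ times the optimal revenue. Guaranteeing any larger constant is NP-hard when the number of outcomes is part of the input.
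\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In a parimutuel event with $n$ possible outcomes, the money staked on Outcome $i$ forms a \emph{pool} $S_i$. The sum $T=S_1+\dots+S_n$ is the \emph{handle}. If Outcome $i$ occurs, each unit in its pool is paid $\kappa T/S_i$, where $1-\kappa\in(0,1)$ is the \emph{house take}. The house therefore earns
\[
\Pi=(1-\kappa)T
\]
whatever the result.

Large-scale wagering firms take part in these events alongside ordinary bettors, and organizers have sometimes banned them. Bayraktar and Munk \cite{BM} asked what such firms do to the house and to everyone else. The narrative they examined has three parts: the house gains at first, ordinary bettors lose, and the house eventually loses too as ordinary bettors become discouraged. They modeled the ordinary bettors as a continuum of \emph{diffuse} players and the firm as an \emph{atomic} player. For two outcomes and one firm, they settled existence and uniqueness of equilibrium. They then explored the narrative numerically. In their three examples that add the firm to a fixed population, revenue never falls.

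The first part of the narrative sounds like a triviality, since more bettors ought to mean more money. It is false in general, and our goal is to determine exactly how badly it can fail.

The mechanism is as follows. A firm that holds most of a pool can answer new money in that pool by betting more there. If her budget binds, she pays for this by withdrawing from another outcome. A second firm, which had been betting against her on that outcome, now needs much less money to keep its share. That pool shrinks, the payouts on the other outcomes worsen, and ordinary bettors withdraw from them.

Call an atomic player \emph{diversified} if she backs at least two outcomes. Let $\sigma$ be the largest share of a pool held by a diversified player before entry, or $1/2$ if that is greater. Our main result, Theorem \ref{main}, says that after the entry of any collection of atomic players, every equilibrium has revenue
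\begin{equation}\label{law}
\Pi'\ \ge\ \bigl(1-(2\sigma-1)^2\bigr)\,\Pi ,
\end{equation}
and that the constant is best possible for every $\sigma$ and every $\kappa$. Thus entry is harmless unless a diversified incumbent holds a majority of a pool. If she holds $75\%$, the worst-case loss is $25\%$. As her share approaches $100\%$, one entrant with a negligible budget can remove almost all of the revenue. In some three-outcome games, no adjustment of the take repairs a near-worst-case loss.

Since bans can pay, the house faces the problem of whom to admit. Theorem \ref{ban} determines how well this problem can be approximated. Suppose that no admission list leads to a diversified share above $\sigma>1/2$. Then admitting everyone achieves the fraction $4\sigma(1-\sigma)$ of the optimum. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a larger constant when the number of outcomes may grow.

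Three corollaries return to the narrative. Entry cannot hurt the house if there are only two outcomes or if the incumbents share a belief. Firms with correct beliefs lower the ordinary bettors' actual expected profit. Finally, \eqref{law} survives in the long run, provided beliefs persist and each ordinary bettor's participation is nondecreasing in the payout on the outcome she backs. Under that assumption, banning all firms never raises revenue.

These are results about risk-neutral players who move simultaneously and receive no rebates. The extremal examples involve sharp disagreement, and we do not claim that they are typical.

Section \ref{lit} reviews earlier work, and Section \ref{model} describes the game. Section \ref{results} contains the theory, which Section \ref{numerics} illustrates. The longer proofs are in Appendices \ref{appA}--\ref{appD}.

\section{Related Literature}\label{lit}

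Eisenberg and Gale \cite{EG} characterized parimutuel equilibrium among price-taking bettors by a convex program. Watanabe \cite{Wat} and Ottaviani and S\o rensen \cite{OS} studied continua of bettors with two outcomes. Isaacs \cite{Isaacs} found the optimal wagers of one risk-neutral bettor who moves the odds, and Chadha and Quandt \cite{CQ} studied equilibria among several such bettors. The closest work is \cite{BM}, from which we take both the model and the question. Its fourth example does show lower revenue in the presence of the firm, but the diffuse population differs between the two cases compared there. We hold that population fixed.

Each pool resembles a lottery contest, and we use the share-function method of that literature \cite{CH}. The role of one half is familiar from Dixit \cite{Dixit}: the favorite in a contest responds to more opposition with more effort. In a single lottery contest, excluding a player does not raise total effort \cite{Fang}, in contrast to the all-pay auction \cite{BKV}. Acemoglu and Jensen \cite{AJ} prove general entry results for aggregative games. Our game has one aggregate per outcome, and budgets link the aggregates. That such links can reverse comparative statics goes back to Bulow, Geanakoplos and Klemperer \cite{BGK}. Feldman, Lai and Zhang \cite{FLZ} study simultaneous proportional contests with fixed budgets and exhibit multiple equilibria. Total spending is constant in their game, so the revenue question does not arise.

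There is also a parallel with budgeted advertising auctions. Conitzer et al.\ show that adding a bidder never lowers revenue in first-price pacing equilibria \cite{FPPE}. In second-price pacing equilibria, revenue can fall, it can be very sensitive to budgets, and finding the best equilibrium is NP-hard \cite{SPPE}. Our examples borrow from the second-price setting the idea that a bidder who spends almost nothing on an item can determine what another bidder spends on it. We know of no earlier bound of the form \eqref{law}, or earlier approximation threshold for exclusion, in any of these models.

\section{Model Details}\label{model}

There are $n\ge2$ mutually exclusive outcomes. A \emph{belief} is a point of the probability simplex $\Delta\subset\mathbb R^n$, whose vertices are $e_1,\dots,e_n$. We write $\lambda=\kappa/(1-\kappa)$ and $x^+=\max\{x,0\}$. The \emph{implied probabilities} are $P_i=S_i/T$.

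A finite measure $\mu$ on $\Delta$ describes how the diffuse players' wealth is distributed over beliefs. We assume that $\mu$ has a density and gives positive mass to every neighborhood of every vertex. This includes the continuous, everywhere positive densities of \cite{BM}.

A diffuse player takes $P$ as given and maximizes her expected profit. Apart from a $\mu$-null set of ties, she stakes all her wealth on Outcome $i$ if her belief lies in
\[
E_i(P)=\bigl\{p\in\Delta:\ \kappa p_i>P_i\ \text{ and }\ p_i/P_i>p_j/P_j\text{ for all }j\ne i\bigr\},
\]
and she abstains if it lies in none of these sets. The diffuse stake on Outcome $i$ is thus $d_i(P)=\mu(E_i(P))$. It is continuous in $P$, and it is positive exactly when $P_i<\kappa$.

There are finitely many atomic players. Player $k$ has a belief $q_k\in\Delta$ and a budget $w_k\in(0,\infty)$. She chooses stakes $a_{ki}\ge0$ with $\sum_i a_{ki}\le w_k$ to maximize
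\begin{equation}\label{profit}
\kappa T\sum_i q_{ki}\frac{a_{ki}}{S_i}-\sum_i a_{ki},
\end{equation}
taking account of her effect on $S$ and $T$. She \emph{backs} Outcome $i$ if $a_{ki}>0$, and she is \emph{all-in} if she stakes $w_k$ in total. Her \emph{share} of pool $i$ is $s_{ki}=a_{ki}/S_i$.

\begin{defn}
An \emph{equilibrium} is a profile of stakes in which every pool is positive and every player's stakes are optimal given those of the others.
\end{defn}

An empty pool would offer an unbounded payout per unit staked. Requiring positive pools excludes this, along with the profile in which nobody bets. Proposition \ref{exist} shows that the pools determine all stakes, so we refer to the vector $S$ as the equilibrium.

\begin{defn}
The \emph{concentration} $\sigma(S)\in[1/2,1)$ of an equilibrium is the maximum of $1/2$ and all shares $s_{ki}$ held by diversified players. We write
\[
c(\sigma)=4\sigma(1-\sigma)=1-(2\sigma-1)^2 .
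\]
\end{defn}

\begin{defn}
A game $\Gamma'$ arises from $\Gamma$ by \emph{entry} if it has the same $n$, $\kappa$ and $\mu$, the same atomic players (the \emph{incumbents}), and zero or more additional atomic players (the \emph{entrants}).
\end{defn}

Primes denote quantities in an equilibrium of $\Gamma'$.

\section{Theoretical Results}\label{results}

Propositions \ref{br} and \ref{exist} describe equilibria, and Proposition \ref{reverse} identifies the only way in which entry can shrink a pool. We then state the two theorems and their corollaries.

\begin{prop}\label{br}
Consider an atomic player with belief $q$ and budget $w$ whose opponents stake $D_i>0$ on each Outcome $i$. Let $a$ be feasible and put $S=D+a$. Then $a$ is optimal if and only if there is $\beta>0$ such that
\begin{equation}\label{share}
\frac{a_i}{S_i}=\Bigl(1-\frac{S_i}{\beta q_i}\Bigr)^+\quad\text{for all }i,
\end{equation}
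where the right side is $0$ if $q_i=0$, and
\begin{equation}\label{slack}
\beta\le\lambda\sum_i(S_i-\beta q_i)^+,\quad\text{with equality unless she is all-in.}
\end{equation}
For each positive vector $S$, exactly one $\beta=\beta(S)$ gives feasible stakes in \eqref{share} that satisfy \eqref{slack}. It is continuous in $S$ and nondecreasing in $w$.
\end{prop}

This is a budget-constrained form of Isaacs' rule \cite{Isaacs}, expressed in terms of the final pools. We call $v_i=\beta q_i$ the player's \emph{reservation level} for pool $i$, since she backs Outcome $i$ exactly when $S_i<v_i$. By \eqref{share},
\begin{equation}\label{res}
v_i\le S_i^2/D_i,\quad\text{with equality if she backs Outcome }i.
\end{equation}

Let $\beta^\infty(S)$ be the unique positive solution of $\beta=\lambda\sum_i(S_i-\beta q_i)^+$. Then $\beta(S)\le\beta^\infty(S)$, with equality unless she is all-in. The defining equation gives
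\begin{equation}\label{free}
\kappa T\le\beta^\infty(S)\le\lambda T,\qquad
\beta^\infty(S')\ge r\beta^\infty(S)\quad\text{whenever } S'\ge rS,\ r>0.
\end{equation}

\begin{prop}\label{exist}
Let $s_{ki}(S)$ be the share given by \eqref{share} with $\beta=\beta_k(S)$. The equilibria correspond to the positive solutions of
\begin{equation}\label{clear}
S_i=d_i(P)+S_i\sum_k s_{ki}(S),\qquad i=1,\dots,n.
\end{equation}
In every equilibrium, $P_i<\kappa$ and $d_i(P)>0$ for all $i$, and no atomic player backs every outcome. An equilibrium exists if and only if $\kappa>1/n$.
\end{prop}

The necessity of $\kappa>1/n$ was observed in \cite{BM}. Both propositions are proved in Appendix \ref{appA}.

\begin{prop}\label{reverse}
Let $\Gamma'$ arise from $\Gamma$ by entry, and let $S$ and $S'$ be equilibria of these games. Suppose that $r=\min_i S_i'/S_i<1$. Then there are an incumbent $k$ and an Outcome $h$ with the following properties, where
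\[
b=\beta_k(S')/\beta_k(S),\qquad s=s_{kh}(S),\qquad t=S_h'/S_h .
\]
Player $k$ is diversified at $S$ and all-in at $S'$, and $a_{kh}'>a_{kh}>0$. Moreover, $t>1$, $s>1/2$ and
\begin{equation}\label{key}
r>b>\frac{(1-s)t^2}{t-s}\ge4s(1-s).
\end{equation}
\end{prop}

The pool that shrinks the most becomes more attractive to diffuse players, so some incumbent must have given up part of her share in it. The proof follows her money.

\begin{proof}
Let Outcome $i$ attain the minimum $r$. Then $P_i'/P_i\le P_j'/P_j$ for all $j$, and hence $P_i'\le P_i$. It follows that $E_i(P)\subseteq E_i(P')$, so
\begin{equation}\label{subst}
d_i(P')\ge d_i(P)>0 .
\end{equation}
Since $S_i'<S_i$, the diffuse share of pool $i$ strictly increases. Some incumbent $k$ therefore has $s_{ki}'<s_{ki}$. By \eqref{share}, her ratio $b$ is less than $r$.

This has two consequences. First, \eqref{free} gives $\beta_k(S')<r\beta_k(S)\le\beta_k^\infty(S')$, so she is all-in at $S'$. Second, \eqref{share} gives $s_{kj}'\le s_{kj}$ for every $j$.

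Her stake on Outcome $i$ falls and her total stake does not. Hence $a_{kh}'>a_{kh}$ for some $h\ne i$. As $s\ge s_{kh}'>0$, she backs both $i$ and $h$ at $S$. By \eqref{share}, $s_{kh}'=1-(1-s)t/b$, so the increase in her stake reads
\begin{equation}\label{raise}
t\Bigl(1-\frac{(1-s)t}{b}\Bigr)>s .
\end{equation}
Because $s_{kh}'\le s$, this forces $t>1$. Rearranging \eqref{raise} gives the middle inequality in \eqref{key}, and the last one is $(t-2s)^2\ge0$. Finally, \eqref{raise} and $b<1$ give
\[
0<t-s-(1-s)t^2=(t-1)\bigl(s-(1-s)t\bigr),
\]
so $s>1-s$.
\end{proof}

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\Gamma'$ arise from $\Gamma$ by entry. For all equilibria $S$ of $\Gamma$ and $S'$ of $\Gamma'$,
\[
S_i'\ge c(\sigma(S))\,S_i\quad\text{for every }i,\qquad\text{and so}\qquad\Pi'\ge c(\sigma(S))\,\Pi .
\]
\item Let $\kappa\in(0,1)$, $\sigma\in(1/2,1)$ and $\delta>0$. There is a game with $\lfloor1/\kappa\rfloor+3$ outcomes and two incumbents, all of whose equilibria have concentration at most $\sigma$, and there is one entrant, such that
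\begin{equation}\label{sharp}
\Pi'\le(c(\sigma)+\delta)\,\Pi
\end{equation}
for every equilibrium before entry and every equilibrium after it. The entrant's budget is less than $\delta\Pi$.
\item Given $\sigma$ and $\delta$, there is a $\kappa$ for which the conclusion of \textup{(ii)} holds with three outcomes, and \eqref{sharp} remains true whatever take the house adopts after entry.
\item If $1/2<\sigma<3/5$ and $\delta>0$, then \eqref{sharp} holds for some $\kappa$ in a game with four outcomes, four incumbents and four entrants that has two further properties. The equilibria before and after entry are unique, and in neither does any atomic player, diversified or not, hold a share above $\sigma$.
\end{enumerate}
In \textup{(ii)--(iv)}, $\mu$ can be given a continuous, everywhere positive density.
\end{thm}

The bound in (i) uses only the stakes placed before entry. It requires no knowledge of the entrants or of anyone's beliefs. Parts (ii) and (iii) compare all pairs of equilibria, so the loss is not a matter of equilibrium selection. Part (iii) covers the two-stage game of \cite[Example 5.5]{BM}, in which the house first chooses its take.

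The constant comes from equality in \eqref{key}. The worst entrant multiplies the pool that an incumbent dominates by $t=2\sigma$, which reduces that incumbent's share to one half. All of the incumbent's reservation levels then fall by the factor $c(\sigma)$. The work in (ii) and (iii) is to pass this fall on to the entire handle. We do so through a second incumbent who backs a single outcome and holds nearly all of its pool. Part (iv) shows that the threshold $1/2$ does not depend on having such a player. We do not determine the worst case when every share is capped at some $\sigma\ge3/5$.

\begin{proof}
Let $r=\min_iS_i'/S_i$. If $r\ge1$, part (i) is immediate. Otherwise, Proposition \ref{reverse} gives $s\in(1/2,\sigma(S)]$ with $r>c(s)\ge c(\sigma(S))$. Parts (ii) and (iii) are proved in Appendix \ref{appB}, and part (iv) in Appendix \ref{appD}.
\end{proof}

We turn to bans. An instance of the \emph{admission problem} consists of a game with $\kappa>1/n$ and a finite set of atomic \emph{applicants}. The house chooses a \emph{list} of applicants who enter. Let $V$ be the largest revenue that it can guarantee, that is, the maximum over lists of the smallest equilibrium revenue. The instance is \emph{$\sigma$-bounded} if every equilibrium under every list has concentration at most $\sigma$. For computational statements, all data are rational and $\mu$ is given as a finite mixture of uniform measures on simplices. The number of outcomes is part of the input.

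\begin{thm}\label{ban}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In a $\sigma$-bounded instance with $\sigma\in[1/2,1)$, every equilibrium with all applicants admitted has revenue at least $c(\sigma)V$.
\item Fix rational $\kappa\in(0,1)$, $\sigma\in(1/2,1)$ and $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, in every $\sigma$-bounded instance with this $\kappa$, a list that has an equilibrium with revenue at least $(c(\sigma)+\delta)V$.
\end{enumerate}
\end{thm}

For $\sigma=1/2$, admitting everyone is therefore optimal. For larger $\sigma$ it need not be, but it has the best worst-case ratio among efficient rules. The hardness does not come from computing equilibria. In our instances, it is easy to tell whether a given list is nearly optimal.

\begin{proof}
The full list arises from any other list by entry, so (i) follows from Theorem \ref{main}(i). Part (ii) is proved in Appendix \ref{appC}.
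\end{proof}

Our first corollary shows that a loss needs three outcomes and two incumbents who disagree. In both respects, the game in Theorem \ref{main}(iii) is as small as possible.

\begin{cor}\label{safe}
Entry never lowers revenue if $n=2$, or if all incumbents have the same belief. In particular, it never does so if there is at most one incumbent. When $n=2$, there is at most one equilibrium for any number of atomic players.
\end{cor}

The last assertion answers a question left open in \cite{BM}, where it was suspected that further atomic players would destroy uniqueness. With three outcomes they can (Example \ref{ex2}).

\begin{proof}
If $n=2$, nobody is diversified, by Proposition \ref{exist}. Theorem \ref{main}(i) then gives $S'\ge S$. Taking $\Gamma'=\Gamma$ and exchanging $S$ with $S'$ gives uniqueness.

Now let the incumbents share the belief $q$, and suppose that $\tau=T'/T<1$. Then $r\le\tau<1$, so we may take $k$ from Proposition \ref{reverse}. Incumbents' shares are ordered in the same way as their budgets. Since $k$ holds a majority of a pool at $S$, she has the strictly largest budget. Every other incumbent $l$ thus has all shares at most $1/2$ in both equilibria. Player $l$ is also all-in at $S'$. Otherwise we would have $\beta_l(S')=\beta^\infty(S')\ge\beta_k(S')$, and she would stake at least $w_k>w_l$.

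Let $I=\{i:S_i'\le\tau S_i\}$, which is nonempty. For each incumbent $l$, put
\[
x_{li}=a_{li}'-\tau a_{li},\qquad b_l=\beta_l(S')/\beta_l(S).
\]
All incumbents are all-in at $S'$, so $\sum_ix_{li}\ge0$.

Consider $l\ne k$. By \eqref{share}, $a_{li}=\beta_lq_is_{li}(1-s_{li})$, and $s(1-s)$ increases on $[0,1/2]$. If $b_l\ge\tau$, her shares do not fall on $I$, so $x_{li}\ge0$ on $I$. If $b_l<\tau$, her shares do not rise off $I$, so $x_{li}\le0$ off $I$. In both cases $\sum_{i\in I}x_{li}\ge0$.

None of $k$'s shares rises, so $x_{ki}\le S_i'-\tau S_i$ off $I$. Therefore
\[
\sum_{i\in I}x_{ki}\ge-\sum_{i\notin I}(S_i'-\tau S_i)=\sum_{i\in I}(S_i'-\tau S_i).
\]
Finally, $P_i'\le P_i$ on $I$ and $P_i'>P_i$ off $I$. Diffuse players who backed an outcome in $I$ still do so, and hence $\sum_{i\in I}(d_i(P')-\tau d_i(P))>0$. Adding the contributions of all players shows that $\sum_{i\in I}(S_i'-\tau S_i)$ exceeds itself, a contradiction.
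\end{proof}

Next we compare the diffuse players' position with and without firms. Write
\[
u(p,P)=\max\Bigl\{1,\ \max_i\frac{\kappa p_i}{P_i}\Bigr\}
\]
for the final wealth that a diffuse player with belief $p$ expects per unit of initial wealth.

\begin{cor}\label{crowd}
Let $\Gamma$ have no atomic players, let $\Gamma'$ arise from it by entry, and let $S$ and $S'$ be equilibria.
\begin{enumerate}[label=(\roman*)]
\item If every entrant's belief is the true distribution and some entrant bets, then the diffuse players' total actual expected profit is strictly lower at $S'$.
\item Whatever the entrants believe, $\int\log u(p,P')\,d\mu\ge\int\log u(p,P)\,d\mu$.
\end{enumerate}
\end{cor}

Ordinary bettors thus lose to accurate firms while believing, in geometric mean, that they are no worse off. Part (ii) is an instance of Eisenberg--Gale duality \cite{EG}.

\begin{proof}
By Theorem \ref{main}(i), $S'\ge S$. If $S'=S$, the diffuse players fill every pool and no entrant bets. So $\Pi'>\Pi$ in (i). Each entrant's expected profit is nonnegative because she may abstain. The diffuse players' loss is the sum of these profits and the revenue, which proves (i).

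For (ii), $\log u(p,P')-\log u(p,P)$ is at least $\log(P_i/P_i')$ on $E_i(P)$. It is nonnegative for those who abstain at $P$. Its integral is therefore at least $T\sum_iP_i\log(P_i/P_i')\ge0$.
\end{proof}

To address discouragement, suppose that the event is repeated and beliefs persist. Diffuse players with belief $p$ who back Outcome $i$ at the payout $x=\kappa/P_i$ eventually bring a multiple $g_i(p,x)\in(0,\infty]$ of their original wealth. We assume only that $g_i$ is measurable and nondecreasing in $x$. For example, let $\pi$ be the true distribution. A bankroll that receives deposits at unit rate, is withdrawn at rate $\rho$ and is staked at unit rate settles at $1/(1+\rho-\pi_ix)^+$. A \emph{long-run equilibrium} is a positive solution of \eqref{clear} with
\[
d_i(P)=\int_{E_i(P)}g_i(p,\kappa/P_i)\,d\mu .
\]

\begin{cor}\label{long}
Theorem \ref{main}(i) holds for any pair of long-run equilibria. In particular, no long-run equilibrium with all atomic players banned has greater revenue than a long-run equilibrium with them present.
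\end{cor}

\begin{proof}
As before, $d_i(P)>0$ exactly when $P_i<\kappa$, and this holds for every $i$ in equilibrium. Proposition \ref{reverse} uses the diffuse players only through \eqref{subst}. That inequality remains true because $E_i(P)\subseteq E_i(P')$ and $\kappa/P_i'\ge\kappa/P_i$.
\end{proof}

The eventual decline predicted by the narrative thus needs an ingredient outside this description. One candidate is that bettors are discouraged by losses on outcomes other than the one they now back.

\section{Numerical Results}\label{numerics}

In both examples, $n=3$ and the take is $20\%$, so $\lambda=4$. The diffuse beliefs lie so near the vertices that the diffuse stakes are the same at all of the odds that appear. Each equilibrium can be checked by hand from \eqref{share}--\eqref{res}.

\begin{example}\label{ex1}
Incumbent $A$ has belief $(0,32/217,185/217)$ and budget $790$. Incumbent $B$ has belief $e_2$ and budget $5000$. Entrant $C$ has belief $e_3$ and budget $104$. The following stakes are equilibria.
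\[
\begin{array}{l|rrr|rrr}
&\multicolumn{3}{c|}{\text{Before entry}}&\multicolumn{3}{c}{\text{After entry}}\\
\text{Outcome}&1&2&3&1&2&3\\\hline
\text{Diffuse}&9500&100&10&9500&100&10\\
A&0&300&490&0&0&790\\
B&0&3600&0&0&1940&0\\
C&&&&0&0&104\\\hline
\text{Pool}&9500&4000&500&9500&2040&904
\end{array}
\]
Player $A$ is all-in in both equilibria. Her reservation levels for pools 2 and 3 fall from about $(4324,25000)$ to about $(1240,7169)$. Player $B$ has reservation level $4000^2/400=4(9500+500)$ before entry and $2040^2/100=4(9500+904)$ after it.

The entrant draws $A$ out of pool 2, and $B$ then cuts her stake by $1660$. Revenue falls from $2800$ to $2488.8$. The house loses about three times the entrant's whole budget.
\end{example}

\begin{example}\label{ex2}
The diffuse stakes are $(1,1,700)$. Two atomic players have budgets $99$ and beliefs $(100/109,9/109,0)$ and $(9/109,100/109,0)$, as in the opposite-weight game of \cite{FLZ}. The stakes $(49,50,0)$ and $(0,99,0)$ form an equilibrium with pools $(50,150,700)$. Its mirror image has pools $(150,50,700)$. This is why our theorems quantify over all equilibria.
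\end{example}

\appendix

\section{Proofs of Propositions \ref{br} and \ref{exist}}\label{appA}

\step{Step 1: Optimal stakes.}

The profit \eqref{profit} equals $\sum_iD_i-TM$, where
\[
M=1-\kappa+\kappa\sum_iq_iD_i/S_i>0 .
\]
The player minimizes $TM$ subject to $S_i\ge D_i$ and $T\le w+\sum_iD_i$. In the variables $\log S_i$, the function $\log T+\log M$ is convex. The constraints are convex and can be satisfied strictly. Hence the Karush--Kuhn--Tucker conditions are necessary and sufficient. They require some $\ell\ge0$, equal to zero unless she is all-in, such that
\[
M+\ell\ge\kappa Tq_iD_i/S_i^2\quad\text{for all }i,\text{ with equality if }a_i>0 .
\]
With $\beta=\kappa T/(M+\ell)$, this is \eqref{res}, which is equivalent to \eqref{share}. Under \eqref{share} we have $\beta q_iD_i/S_i=\min\{\beta q_i,S_i\}$, and so
\[
\beta\ell=\kappa T-\beta M=\kappa\sum_i(S_i-\beta q_i)^+-(1-\kappa)\beta .
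\]
The conditions on $\ell$ are therefore \eqref{slack}.

\step{Step 2: The function $\beta(S)$.}

For fixed $S$, the total stake prescribed by \eqref{share} is continuous in $\beta$. It vanishes for $\beta\le\min_iS_i$ and is strictly increasing where it is positive. Let $\beta^w(S)\in(0,\infty]$ be the value at which it reaches $w$, with $\beta^w=\infty$ if it never does. Feasibility and \eqref{slack} together say that $\beta=\min\{\beta^\infty,\beta^w\}$. This gives uniqueness and monotonicity in $w$. Locally in $S$, this value stays in a compact subset of $(0,\infty)$. It is the unique solution of closed conditions, so it is continuous. This proves Proposition \ref{br}.

\step{Step 3: Properties of equilibria.}

No atomic player holds a whole pool in equilibrium. If $D_i=0$, then $M$ does not depend on $a_i>0$, and lowering $a_i$ lowers $TM$. Thus Proposition \ref{br} applies and gives \eqref{clear}. Conversely, the shares in \eqref{share} are less than one, so every positive solution of \eqref{clear} is an equilibrium.

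If an atomic player backs the nonempty set $J$ of outcomes, then \eqref{share} and \eqref{slack} give
\[
\sum_{i\in J}S_i<\beta\le\lambda\sum_{i\notin J}S_i ,
\]
that is, $\sum_{i\in J}P_i<\kappa$. So she does not back every outcome. Each outcome is backed by an atomic player or by diffuse players, and in either case $P_i<\kappa$. It follows that $d_i(P)>0$ and $n\kappa>1$.

\step{Step 4: Existence when $\kappa>1/n$.}

Let $W$ be the total wealth of all players, and choose
\[
0<\alpha<\min_i\mu\bigl\{p:p_i>\max\{1/2,1/(n\kappa)\}\bigr\}.
\]
Let $\Phi_i(S)$ be the right side of \eqref{clear}. By Brouwer's theorem, the map $S\mapsto(\max\{\alpha,\Phi_i(S)\})_i$ has a fixed point in $[\alpha,W]^n$. If $i$ is a smallest pool at this point, then $P_i\le1/n$, and every belief with $p_i>\max\{1/2,1/(n\kappa)\}$ lies in $E_i(P)$. Hence $S_i>\alpha$. All pools therefore exceed $\alpha$, and $S=\Phi(S)$. \qed

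\section{Proof of Theorem \ref{main}(ii) and (iii)}\label{appB}

Write $c=c(\sigma)$. Let $\varepsilon>0$ be small, and put $\eta=\varepsilon^3$ and $\nu=\varepsilon^7$. For (ii), $\kappa$ is given and $L=\lfloor1/\kappa\rfloor+1$. For (iii), take $L=1$ and $\kappa=1-\eta$. In both cases,
\[
\bar p=\frac{1-\eta}{L\kappa}\in[1/L,1].
\]
The implied constants and the required smallness of $\varepsilon$ depend only on $\sigma$ and, in (ii), on $\kappa$. We analyze a family of games that is large enough to serve in Appendix \ref{appC} as well.

\step{Step 1: The games.}

The outcomes are $L$ \emph{favorites}, an outcome $y$, and finitely many \emph{side outcomes}. One side outcome is called $z$, and some of the others may be called \emph{traps}. Since $n>1/\kappa$, equilibria exist.

A \emph{bloc} with nominal belief $p$ is a group of diffuse players whose beliefs have a density supported in $(1-\gamma)p+\gamma\Delta$. The small number $\gamma$ is specified below. The density may be chosen continuous on $\Delta$, or uniform on its support. A bloc is \emph{loyal} to $i$ if $p=e_i$. The players are as follows.
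\begin{itemize}
\item A diffuse \emph{background} has wealth $\nu$, spread uniformly over $\Delta$.
\item Each favorite has a bloc of wealth $4/\eta$. Its nominal belief gives $\bar p$ to that favorite and divides the rest equally among the other favorites.
\item Incumbent $A$ has budget $\sigma\varepsilon$. Her belief is proportional to the weights $1$ on $y$, $\varepsilon/(1-\sigma)$ on $z$ and on each trap, and $0$ elsewhere.
\item Incumbent $B$ has budget $2$ and belief $e_y$.
\item Each \emph{side bloc} has a nominal belief supported on at most three side outcomes. Among these is a loyal bloc for every side outcome. Its wealth is $(1-\sigma)\varepsilon$ for $z$, $\sigma\varepsilon$ for a trap, and at least $\varepsilon$ otherwise.
\item Each applicant has belief $e_i$ for some side outcome $i$. Any subset of the applicants may be present.
\end{itemize}
We require that $A$, the side blocs and the applicants have total wealth at most $\sqrt\varepsilon$. The wealth of all players, including all applicants, is then $W=O(\varepsilon^{-3})$. Set $\gamma=2^{-n}\nu/W$.

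In an equilibrium, let $Q$ be the sum of the pools other than the favorites'. Let $b$ be $A$'s reservation level for $y$. Her reservation level for $z$ and for each trap is $b\varepsilon/(1-\sigma)$.

\step{Step 2: Under any take, blocs back only outcomes in their nominal support.}

Consider an equilibrium with take $1-\kappa'$, so that $\kappa'>1/n$. If every $P_i$ is at least $\kappa'/2$, then every $P_i$ exceeds $\gamma$. Otherwise, a smallest pool $i$ has $P_i<\kappa'/2$ and is backed by all background players with $p_i>1/2$. Their wealth is $2^{1-n}\nu$, so again every implied probability exceeds $\gamma$.

A member of a bloc gives probability at most $\gamma$ to an outcome outside its nominal support. She therefore does not back it. In particular,
\begin{equation}\label{Q}
S_y\le Q\le S_y+\sqrt\varepsilon+\nu\qquad\text{and}\qquad Q\le2+\sqrt\varepsilon+\nu .
\end{equation}

\step{Step 3: Under the take $1-\kappa$, we have $\eta T=Q+O(\varepsilon)$.}

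If a favorite $l$ has $P_l>\kappa(\bar p+\gamma)$, only the background backs it. Hence $S_l\le\nu+\kappa(\bar p+\gamma)T$ for every favorite. Summing gives
\[
(\eta-L\gamma)T\le Q+L\nu,
\]
and so $T<4/\eta$ by \eqref{Q}. If some favorite had $P_l<\kappa(\bar p-\gamma)$, its whole bloc would bet, and $T$ would be at least $4/\eta$. Thus $P_l\ge\kappa(\bar p-\gamma)$ for every favorite, and
\[
Q\le(\eta+L\gamma)T\le2\eta T .
\]
The two displays prove the claim.

We record two consequences. First, each side outcome has implied probability at most $2\eta$, so all members of all side blocs bet. This gives $Q\ge(1-\sigma)\varepsilon$ and $T\ge(1-\sigma)/(2\varepsilon^2)$. Second, every applicant who is present is all-in. Otherwise \eqref{res} and \eqref{free} would give $S_i^2\ge\kappa T(1-\sigma)\varepsilon$ for her outcome $i$, whereas $S_i\le\sqrt\varepsilon+\nu$.

\step{Step 4: Under the take $1-\kappa$, the concentration is at most $\sigma$.}

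Only $A$ can be diversified. The loyal blocs limit her share to $\sigma$ on $z$ and to $1/2$ on each trap. If $B$ is all-in, then $A$'s share of $y$ is below $1/2$. If $B$ is not all-in, then \eqref{slack} and Step 3 give
\[
\beta_B\ge\lambda(T-S_y)\ge\lambda T/2\ge\lambda S_y/(4\eta).
\]
By \eqref{share}, the players other than $B$ then hold a share $O(\eta)$ of pool $y$.

\step{Step 5: When the handle is low.}

Consider any take with $\lambda'=\kappa'/(1-\kappa')=O(\varepsilon^{-3})$. Suppose that $A$'s opponents stake $D=\sigma\varepsilon+O(\nu)$ on $z$ or on some trap. We claim that $Q\le c+O(\sqrt\varepsilon)$.

By \eqref{res},
\[
\frac{b\varepsilon}{1-\sigma}\le\frac{(\sigma\varepsilon+D)^2}{D}=4\sigma\varepsilon+O(\nu),
\]
so $b\le c+O(\varepsilon)$. If $A$ backs $y$, then $S_y<b$. If she does not, only the background opposes $B$ on $y$. Then either $B$ abstains and $S_y\le\nu$, or \eqref{res} and \eqref{free} give $S_y^2\le\lambda'W\nu=O(\varepsilon)$. The claim follows from \eqref{Q}.

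\step{Step 6: When the handle is high.}

Consider the take $1-\kappa$. Suppose that $A$'s opponents stake $(1-\sigma)\varepsilon+O(\nu)$ on $z$ and at least $\varepsilon/(1-\sigma)$ on every trap. We claim that $Q\ge1-O(\varepsilon)$.

We may assume that $S_y<1$, so that $B$ is not all-in. By Step 4, $A$'s share of $y$ and her stake on $y$ are both $O(\eta)$. By \eqref{share}, $S_y\ge(1-O(\eta))b$. It remains to bound $b$, and we may assume that $b<1$.

In that case $A$ backs no trap. There are $O(\varepsilon^{-1/2})$ traps, so $\beta_A\le2<\kappa T$, and she is all-in by \eqref{free}. She therefore stakes $\sigma\varepsilon-O(\eta)$ on $z$, and $S_z=\varepsilon+O(\eta)$. Equality in \eqref{res} gives $b=1+O(\varepsilon^2)$.

\step{Step 7: Conclusion.}

Let $z$ be the only side outcome and its loyal bloc the only side bloc. The entrant has belief $e_z$ and budget $(2\sigma-1)\varepsilon$. Put $\Pi_0=(1-\kappa)/\eta\ge1$.

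Before entry, Steps 3, 4 and 6 show that every equilibrium has concentration at most $\sigma$ and revenue at least $(1-O(\varepsilon))\Pi_0$. After entry, $A$'s opponents stake
\[
(1-\sigma)\varepsilon+(2\sigma-1)\varepsilon+O(\nu)=\sigma\varepsilon+O(\nu)
\]
on $z$. Steps 3 and 5 give $\Pi'\le(c+O(\sqrt\varepsilon))\Pi_0$. This proves (ii).

In (iii), $n=3$ and $\Pi_0=1$. Consider an equilibrium after entry with any take $1-\kappa'$. We may assume that $\Pi'>c/2$. Then $T'>c/2$ and $1+\lambda'=T'/\Pi'=O(\varepsilon^{-3})$. Also $\kappa'>1/3$, and $S_z'=O(\varepsilon)$ by Step 2. So the loyal bloc backs $z$. The entrant is all-in, since otherwise
\[
(S_z')^2\ge\kappa'T'(1-\sigma)\varepsilon\ge c(1-\sigma)\varepsilon/6 .
\]
Step 5 therefore applies. The favorite has implied probability below $\kappa'$, so
\[
\Pi'=(1-\kappa')T'<Q'\le c+O(\sqrt\varepsilon).
\]
This proves (iii). \qed

\section{Proof of Theorem \ref{ban}(ii)}\label{appC}

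We reduce from 3-SAT, using the games of Appendix \ref{appB} with the given $\kappa$ and uniform densities on the blocs. In Steps 1 and 2, wealth and pools are measured in units of $\varepsilon$.

\step{Step 1: The instance.}

Given a formula, let $m$ be the number of variables plus the number of occurrences of literals. Put $H=8/(1-\sigma)$ and $G=2+mH$. The side outcomes are $z$, one trap for each clause, an \emph{alarm}, and one outcome for each literal. The alarm's loyal bloc has wealth $1$, and each literal's loyal bloc has wealth $G$. Each literal has an applicant with budget $12G^2$ who is certain of that literal's outcome.

There are three further kinds of side bloc. Their nominal beliefs are proportional to the stated weights.
\begin{itemize}
\item For each occurrence of a literal in a clause, a bloc of wealth $H$ has weight $6G$ on the literal and weight $1$ on the clause's trap, which is its \emph{target}.
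\item For each variable, a bloc of wealth $H$ has weight $6G$ on each of its two literals and weight $1$ on the alarm, which is its target.
\item One \emph{relay} bloc of wealth $2\sigma-1$ has weight $3/(1-\sigma)$ on the alarm and weight $1$ on $z$.
\end{itemize}
The total wealth of $A$, the side blocs and the applicants is $O(mG^2)$ units. We can therefore meet the requirements of Appendix \ref{appB} with $1/\varepsilon$ polynomial in $m$. The whole instance, including $\gamma$, has polynomial size. It is $\sigma$-bounded by Step 4 of that appendix.

\step{Step 2: The blocs' choices.}

Fix a list and an equilibrium. By Steps 2 and 3 of Appendix \ref{appB}, the admitted applicants are all-in, and the side blocs stake all their wealth within their nominal supports. A player with a bloc's nominal belief backs an outcome that minimizes the ratio of pool to weight. Each comparison below holds by a factor of at least $4/3$. Since $\gamma$ is negligible relative to the positive nominal probabilities, it holds for every member of the bloc.

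Every target pool lies in $[1/2,G]$. A literal's pool is at most $2G$ if its applicant is refused, and at least $12G^2$ if she is admitted. Its ratio to the weight $6G$ is accordingly at most $1/3$ or at least $2G$. So a bloc of the first two kinds backs its target if all of its literals are admitted, and none of its members does so otherwise.

Pool $z$ lies in $[1-\sigma,2]$. If no variable has both literals admitted, the alarm pool is at most $2$. Its ratio to the relay's weight is then at most $2(1-\sigma)/3$, and the relay backs the alarm. Otherwise the alarm pool is at least $H$. The ratio is then at least $8/3$, and the relay backs $z$.

\step{Step 3: Conclusion.}

Call a list \emph{good} if it contains a literal from every clause and no pair of complementary literals. A good list exists if and only if the formula is satisfiable, and goodness can be checked in polynomial time.

Under a good list, $A$'s opponents stake $(1-\sigma)\varepsilon+O(\nu)$ on $z$ and at least $H\varepsilon$ on every trap. By Steps 3 and 6 of Appendix \ref{appB}, every equilibrium has revenue at least $(1-O(\varepsilon))\Pi_0$.

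Under any other list, either the relay backs $z$ or some trap is the target of no admitted literal. Her opponents then stake $\sigma\varepsilon+O(\nu)$ on that outcome. By Steps 3 and 5 of that appendix, every equilibrium has revenue at most $(c+O(\sqrt\varepsilon))\Pi_0$.

Take $\varepsilon$ small in terms of $\delta$ as well. If the formula is satisfiable, any list with an equilibrium of revenue at least $(c+\delta)V$ must then be good. An algorithm that finds such lists would decide 3-SAT. \qed

\section{Proof of Theorem \ref{main}(iv)}\label{appD}

\step{Step 1: An equilibrium in which all atomic shares are at most $2/3$ is unique.}

Let $S$ be such an equilibrium and $S'$ another equilibrium of the same game. Let $r$ and $R$ be the least and greatest of the ratios $S_i'/S_i$. Put $f(x)=x(3-2x)$. This function has maximum $9/8$ and decreases on $[3/4,\infty)$.

Suppose that $r<1$. By \eqref{raise} and $b<r$, there are $s\le2/3$ and $t_1\in(1,R]$ with
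\[
t_1-t_1^2/r>s\,(1-t_1^2/r).
\]
The last factor is negative, so we may replace $s$ by $2/3$. This gives $R>1$ and $1/r<f(1/t_1)$.

Suppose that $R>1$, and apply Proposition \ref{reverse} with $S$ and $S'$ exchanged. We obtain a player with $\beta(S')>R\beta(S)$. On some outcome whose pool is multiplied by $t_2\in[r,1)$, her stake at $S'$ is positive and smaller than at $S$. If $s\le2/3$ is her share of that pool at $S$, then \eqref{share} gives
\[
t_2-t_2^2/R<s\,(1-t_2^2/R).
\]
The last factor is now positive, so we may again replace $s$ by $2/3$. This gives $r<1$ and $1/R>f(1/t_2)\ge f(1/r)$.

If $S'\ne S$, both cases therefore occur. Put $x=1/r\in(1,9/8)$. Then $1/t_1\ge1/R>f(x)>3/4$, and so
\[
x<f(1/t_1)<f(f(x))=x+8x(1-x)^3<x,
\]
a contradiction.

\step{Step 2: The game before entry.}

Write $c=c(\sigma)$ and fix $c<t<\tau<c+\delta$ with $\tau$ close to $c$. Next choose $\varepsilon$ small, and then $\kappa$ close to $1$. We will make
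\[
S=(1,\varepsilon,\varepsilon,\varepsilon^2)\qquad\text{and}\qquad S'=(\tau,2\sigma\varepsilon,2\sigma\varepsilon,t\varepsilon^2)
\]
the equilibria before and after entry. The shares at $S$ are as follows.
\[
\begin{array}{l|cccc}
\text{Outcome}&1&2&3&4\\\hline
A_1&0&\sigma&0&(1-\varepsilon)/2\\
A_2&0&0&\sigma&(1-\varepsilon)/2\\
B_1\text{ and }B_2\text{ (each)}&(1-\varepsilon)/2&2\sigma-1&2\sigma-1&0\\
\text{Diffuse}&\varepsilon&3-5\sigma&3-5\sigma&\varepsilon
\end{array}
\]
For each incumbent, set $v_i=S_i/(1-s_i)$ on the outcomes she backs. For $A_1$ and $A_2$, set the other $v_i$ to zero. For $B_1$ and $B_2$, choose $v_4\in(0,\varepsilon^2)$ with $\sum_iv_i=\lambda(\varepsilon^2-v_4)$, which is possible for large $\lambda$. Each incumbent's belief is $v/\beta$, where $\beta=\sum_iv_i$. The budgets of $A_1$ and $A_2$ equal their stakes, and those of $B_1$ and $B_2$ are $2$. Then \eqref{share} and \eqref{slack} hold at $S$.

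Let $\mu$ consist of wealth $\varepsilon^4$ spread uniformly over $\Delta$, together with a continuous density supported in $E_i(P)\cap E_i(P')$ for each $i$. These sets contain neighborhoods of the vertices because $\kappa$ is close to $1$. Choose the four masses so that $d(P)$ agrees with the table. Then $S$ is an equilibrium, and $d(P')=d(P)+O(\varepsilon^4)$.

\step{Step 3: The game after entry.}

We compute the incumbents' shares at $S'$. For $B_1$ and $B_2$, we have $S_i'<tv_i$ for $i\le3$ and $S_4'=tS_4$. Hence $t\beta$ satisfies \eqref{slack} with equality, and $\beta(S')=t\beta$. For $A_1$ and $A_2$, we have $\beta^\infty(S')\ge\lambda\tau$, which is large, so they are all-in. With $b=\beta(S')/\beta$, their budget equation is
\[
2\sigma\varepsilon\Bigl(1-\frac{c}{2b}\Bigr)^+=\sigma\varepsilon+O(\varepsilon^2).
\]
Thus $b=c+O(\varepsilon)$.

Each incumbent's share at $S'$ is now at most $1/2+O(\varepsilon)$. Up to $O(\varepsilon)$, the incumbents and the diffuse players together hold
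\[
2-\frac\tau t\ \text{ of pool 1},\qquad
\frac12+2\Bigl(1-\frac ct\Bigr)+\frac{3-5\sigma}{2\sigma}\ \text{ of pools 2 and 3},\qquad
2-\frac tc\ \text{ of pool 4}.
\]
Since $1/2<\sigma<3/5$, these numbers lie in $(1/2,1)$ when $\tau$ is close to $c$.

For each $i$, add an entrant with belief $e_i$ whose budget is the remainder of pool $i$. Her share is below $1/2$, so her reservation level is at most $2S_i'\le\lambda(T'-S_i')$. By Proposition \ref{br}, it is optimal for her to stake her whole budget. Hence $S'$ is an equilibrium.

All atomic shares at $S$ and $S'$ are at most $\sigma<2/3$, so both equilibria are unique by Step 1. Finally, $\Pi'/\Pi=\tau+O(\varepsilon)<c+\delta$. \qed

\end{document}
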